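# Convex Deconfounded Scoring: Sparse Gaussian DAGs with Almost as Many Isotropic Confounders as Observed Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for causal discovery under dense unobserved confounding usually require the number of confounders $q$ to be far below the number of observed variables $p$. We show that a convex program can remove almost $p$ confounders, whatever their strengths. We assume a linear model with Gaussian noise and loadings that are rotation invariant in units of the noise. The unconfounded precision matrix must be well conditioned, with at most $d$ non-zero entries per row. If $p-q\gtrsim\sqrt{pd\log p}+d^2\log^3p$, then with high probability the program recovers this matrix exactly from the population covariance. No method can do so if $p-q+1\le\sqrt{pd/2}$. From $n\gtrsim p$ samples, the program tuned to $q$ recovers the matrix up to scale with average $\ell_1$ error per row of order $\frac{dp}{p-q}\sqrt{\log p/n}$. This rate is minimax optimal when $d\ge2$ and $n\ge qp^2/(p-q)^2$. The precision matrix determines the weighted DAG under equal noise variances, and its Markov equivalence class under faithfulness.

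## 1 Introduction

When hidden causes act on nearly all measured variables, the data typically satisfy no conditional independences, and methods built on them say little about causal structure. Batch effects in genomics and market-wide shocks in finance are standard examples. Bellot and van der Schaar [1] study this situation in the model

$$X=WX+BH+E, \tag{1}$$

where $X\in\mathbb R^p$ is observed, $W$ is the weighted adjacency matrix of a sparse directed acyclic graph (DAG), $H\in\mathbb R^q$ is unobserved, $B$ is dense and $E$ is independent noise. They argue from the principle of independent mechanisms that confounding concentrates in the top of the spectrum of the data. Their method trims the large singular values and scores DAGs on what remains, assuming $q\ll p$.

The recovery obtained in this way is approximate. This leaves two questions. How many dense confounders can an efficient algorithm remove *exactly*? And how much data does their removal cost?

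We answer both questions for isotropic loadings by working at the other end of the spectrum. At the true parameters, the covariance of the standardized residuals has $p-q$ eigenvalues equal to one and none below one. Requiring this lower bound of a candidate is a convex constraint on its precision matrix. We prove that, for graphs of bounded degree, about $\sqrt{p\log p}$ unconfounded directions are enough for the constraint to single out the truth. The algorithm is never told which directions these are.

### 1.1 Contributions

Let $S$ be the precision matrix that $X$ would have without confounding. We assume that the standardized loadings are rotation invariant, and that $S$ is well conditioned with at most $d$ non-zero entries per row (Section 2). We make three contributions.

1. **Exact recovery near the counting bound.** If $p-q\gtrsim\sqrt{pd\log p}+d^2\log^3p$, then with high probability $S$ is the unique solution of a convex program built from the population covariance (Theorem 1a). Exact recovery requires $p-q\gtrsim\sqrt{pd}$ (Theorem 2a). Our condition is therefore within a factor of order $\sqrt{\log p}$ of the best possible whenever its first term dominates.

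2. **A finite-sample rate without an eigengap.** Under the same condition and for $n\gtrsim p$, the average $\ell_1$ error per row, up to scale, is $O\big(\frac{dp}{p-q}\sqrt{\log p/n}\big)$ (Theorem 1b). The bound tends to zero with $n$ at fixed $p$. The confounders may be weak or strong, non-Gaussian, and dependent across samples.

3. **The statistical cost of confounding.** For $d\ge2$ and $n\ge qp^2/(p-q)^2$, no estimator has a better rate (Theorem 2b). In this range a confounded sample is worth, up to constants, $(1-q/p)^2$ unconfounded samples.

### 1.2 Related work

Spectral adjustments include principal component removal [2, 3], the trim transform [4] used in [1], and right singular vector projection [5]. They apply when $n\ll p$, a regime we do not cover, and their guarantees need $q\ll p$. For example, [5] also estimates the unconfounded covariance up to scale, but its bound (equation (11) there) contains a term of order $\sqrt{q/p}$ that more samples do not reduce.

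Our program belongs to the family of sparse plus low-rank decompositions [6, 7, 8], which have been applied to DAGs in [9, 10, 11]. The incoherence conditions of [6, 7, 8] confine $q$ to a small fraction of $p$. In [6] the entrywise error bound is of order $\sqrt{p/n}$ and a minimum confounder strength is assumed. Ren and Zhou [12] obtain $\sqrt{\log p/n}$ when the entries of the low-rank part are themselves that small. For a known graph, the latent-factor half-trek criterion [13] gives exact formulas for the edge weights, but it requires $q<p/2$ when every confounder affects every variable.

The closest precedents for our threshold come from two other problems. For *diagonal* plus low-rank matrices, minimum trace factor analysis is equivalent to ellipsoid fitting [14]. By [15, 16, 17] it succeeds for a random subspace up to rank $p-O(\sqrt p)$, the order of Ledermann's counting bound [18]. Separately, Dasarathy et al. [19] recover a row-sparse matrix from a two-sided sketch of side about $\sqrt{pd}\log p$, using known sketching matrices. In our problem the support and the sketching subspace are both unknown, and the subspace is not isotropic in the observed coordinates. To our knowledge, neither the threshold nor the rate above has been published for this setting.

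Rotation invariance as a formal version of independent mechanisms is due to Janzing and Schölkopf [20]. Our proofs use Bru's eigenvalue diffusion [21], the usual basic inequality for $\ell_1$ penalties [22], and Maurey's empirical method [23], whose use for restricted eigenvalue bounds appears in [24].

## 2 Problem formulation

We observe $\mathbf X\in\mathbb R^{n\times p}$, whose rows satisfy (1) with independent noise vectors $E\sim\mathcal N(0,D)$. Here $D$ is diagonal and positive definite. The realized confounders form a matrix $\mathbf H\in\mathbb R^{n\times q}$. Define

$$F=(I-W)^{-1}D^{1/2},\qquad \Sigma_0=FF^T,\qquad S=\Sigma_0^{-1}=(I-W)^TD^{-1}(I-W).$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The sum and the maximum of the absolute entries are $\|\cdot\|_1$ and $\|\cdot\|_{\max}$, and the largest absolute row sum is $\|\cdot\|_\infty$.

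**Assumption 1.** (Isotropic loadings.) *$B=D^{1/2}Z$, where $QZ$ has the same law as $Z$ for every orthogonal $p\times p$ matrix $Q$. The matrices $Z$, $\mathbf H$ and the noise are mutually independent.*

Independent standard Gaussian loadings with equal noise variances, as in the Gaussian simulations of [1], satisfy this assumption. Unequal variances are allowed if the loadings of each variable scale with its noise level. The law of $\mathbf H$ is unrestricted.

**Assumption 2.** (Sparsity and conditioning.) *Each row of $S$ has at most $d$ non-zero entries, and $\|S\|\,\|S^{-1}\|_\infty\le M$.*

The first part holds if the moral graph has maximum degree below $d$. The second holds with $M$ independent of $p$ if, for instance, the noise variances are comparable and the row and column sums of $|W|$ are at most a constant less than one.

Our input is $\widehat\Sigma=\mathbf X^T\mathbf X/n$. By the case $n=\infty$ we mean that $\widehat\Sigma$ is the population covariance $F(I+Z\,\mathrm{Cov}(H)Z^T)F^T$ for the realized loadings. Probabilities always include the draw of $Z$.

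Rescaling $S$ does not change $W$, so we measure error by

$$\mathrm{err}(\widehat S,S)=\min_{t\in\mathbb R}\ \frac{\|t\widehat S-S\|_1}{\operatorname{tr}S}.$$

Our procedure is equivariant under a common rescaling of the variables. In the analysis we therefore take $\operatorname{tr}S=p$, so that err is an average error per row. Then $\lambda_{\min}(S)\le1\le\|S\|$, and Assumption 2 gives

$$\|S\|\le M,\qquad\|\Sigma_0\|\le\|\Sigma_0\|_\infty\le M. \tag{2}$$

### 2.1 The challenge of many confounders

Only $p-q$ linear combinations of $X$ are free of confounding. Their covariances supply about $(p-q)^2/2$ equations, while $S$ has up to about $pd/2$ unknown entries at unknown positions. We work close to the point where these counts meet. Fix an integer $k$ and suppose that

$$K\big(\sqrt{pd\log p}+d^2\log^3p\big)\le k\le\frac{p-q}2,\qquad Kp\le n\le\infty, \tag{3}$$

where $K$ is a large constant depending only on $M$. Choosing $k$ requires only upper bounds on $d$ and $q$. Set

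$$\mu=\sqrt{\log p/k},\qquad h=200\sqrt{k/n},$$

with $h=0$ if $n=\infty$. Throughout, $C,K_1,K_2$ are constants that depend only on $M$ and are fixed before $K$. The value of $C$ may change from line to line. For large $K$, condition (3) makes $p$ large, $\mu$ small and $h\le1/3$.

### 2.2 The challenge of unknown strengths

A natural plan is to estimate the unconfounded subspace first. Our assumptions do not allow this, because weak confounders can lie below the sampling noise and leave no gap in the spectrum. The usual perturbation bound for eigenvalues, of order $\sqrt{p/n}$, is also too coarse. It would cost a factor $\sqrt{p/k}$ in the final rate.

## 3 Convex Scoring of DAGs

This section describes two properties of the confounded spectrum, builds a score from them, and states its guarantees.

### 3.1 The footprint of confounding

The first property is a symmetry that survives sampling.

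**Lemma 1.** (Symmetry.) *Under Assumption 1, $\widehat\Sigma$ has the law of $FO\operatorname{diag}(\nu)O^TF^T$. Here $\nu_1\le\dots\le\nu_p$ are the eigenvalues of $F^{-1}\widehat\Sigma F^{-T}$, and $O$ is a Haar orthogonal matrix independent of $\nu$.*

*Proof.* We have $\mathbf XF^{-T}=\mathbf HZ^T+\mathbf G$, where $\mathbf G$ has independent standard Gaussian entries. The law of this matrix is invariant under right multiplication by orthogonal matrices. The law of $F^{-1}\widehat\Sigma F^{-T}$ is therefore invariant under orthogonal conjugation, and the same is true when $n=\infty$. Conjugating by an independent Haar matrix gives the claim. ∎

We use this representation from now on. The second property is that the bottom of the spectrum is flat, however close the rest of it may be.

**Lemma 2.** (Flatness without a gap.) *Let $n\ge10p$, let $Y_0\in\mathbb R^{n\times p}$ have rank at most $p-2k$, and let $\mathbf G$ be standard Gaussian. With probability at least $1-e^{-k/4}-e^{-p/8}$, the singular values $s_1\le\dots\le s_p$ of $Y_0+\mathbf G$ satisfy*

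$$s_k-s_1\le21\sqrt k,\qquad s_1\ge0.47\sqrt n.$$

*Proof.* See Appendix A.1.

The reason is that singular values repel each other. Those due to weak confounders shift the bottom group, and in doing so they compress it.

Apply the lemma conditionally on $Y_0=\mathbf HZ^T$. It gives $\nu_k/\nu_1\le(1+45\sqrt{k/n})^2$, and since $h\le1/3$,

$$\nu_k\le(1+h/2)\,\nu_1. \tag{4}$$

When $n=\infty$ we have $\nu_1=\nu_k=1$.

### 3.2 A preliminary adjustment

Normalize $\widehat\Sigma^{-1}$ to have trace $p$, and set to zero all entries of magnitude at most $K_1\mu$. Let $\widetilde\Sigma$ be the inverse of the result, or the identity if the result is singular.

**Lemma 3.** (Rough recovery.) *Suppose that Assumption 2 and (3) hold, and fix $\nu$ with $\nu_k\le2\nu_1$. For a suitable $K_1$, with probability at least $1-p^{-12}$ over $O$, we have $\|\widetilde\Sigma-\Sigma_0\|_{\max}\le C\mu$.*

*Proof.* See Appendix A.2.

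This bound reflects the randomness of the loadings and does not improve with $n$. We use $\widetilde\Sigma$ only as a weight in the objective, where an error of this size turns out to be harmless.

### 3.3 A constrained score function

For a symmetric matrix $\Theta$, let $\lambda_1(\Theta)\le\dots\le\lambda_p(\Theta)$ be the eigenvalues of $\widehat\Sigma^{1/2}\Theta\widehat\Sigma^{1/2}$. Define its *deficit*

$$\mathrm{def}_k(\Theta)=\Big(\frac1k\sum_{i\le k}\big(1-\lambda_i(\Theta)\big)_+^2\Big)^{1/2}.$$

With penalty level $\lambda=K_2\mu$, our estimator is

$$\widehat S\in\operatorname*{argmin}_{\Theta=\Theta^T}\ f(\Theta):=\langle\widetilde\Sigma,\Theta\rangle+\lambda\|\Theta\|_1\qquad\text{such that}\quad\mathrm{def}_k(\Theta)\le h. \tag{5}$$

To interpret (5), take $\Theta=(I-W')^TD'^{-1}(I-W')$ for a candidate DAG $W'$. Then $\langle\widetilde\Sigma,\Theta\rangle$ is a weighted least squares score on adjusted data, in the spirit of [1]. The $\lambda_i(\Theta)$ are the principal variances of the standardized residuals of the *unadjusted* data. Confounding can only add variance, so the constraint rejects candidates whose residuals vary too little. For $h=0$ it reads $\Theta\succeq\widehat\Sigma^{-1}$.

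By Cauchy interlacing, for any square $R$ with $RR^T=\widehat\Sigma$,

$$\sqrt k\,\mathrm{def}_k(\Theta)=\max_{V^TV=I_k}\big\|(I_k-V^TR^T\Theta RV)_+\big\|_F, \tag{6}$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. Each term in the maximum is the distance from an affine function of $\Theta$ to the negative semidefinite cone. Hence (5) is convex.

The next lemma is the main geometric step. It says that an error concentrated on a row-sparse pattern cannot hide from $k$ random directions. Let $T$ be the support of $S$, let $\Delta_T$ be the restriction of a matrix $\Delta$ to $T$, and let $O_k$ consist of the first $k$ columns of $O$.

**Lemma 4.** (Sparse errors are visible.) *Suppose that Assumption 2 and (3) hold, and let $\omega=d\log p+\sqrt{pd/k}$. With probability at least $1-p^{-12}$, for every symmetric $\Delta$ and every decomposition $\frac pkO_k^TF^T\Delta FO_k=J_1+J_2$,*

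$$\|\Delta_T\|_1\le C\omega\big(\|J_1\|_*+\mu\|\Delta\|_1\big)+C\sqrt{pd}\,\|J_2\|_F.$$

*Proof.* See Appendix A.3.

The lower bound on $k$ in (3) is what makes $\omega\mu$ small. Uniformity in $\Delta$ matters because $\widetilde\Sigma$ and $\widehat S$ both depend on $O$.

### 3.4 A guarantee on recovery of $S$ and $W$

**Theorem 1.** (Exact and stable deconfounding.) *There are constants $K_1,K_2,K,C$, depending only on $M$, such that under Assumptions 1 and 2 and condition (3), the following holds with probability at least $1-p^{-10}$.*

*(a) If $n=\infty$, then $S$ is the unique solution of (5).*

*(b) If $n<\infty$, then (5) has a solution, and every solution satisfies*

$$\mathrm{err}(\widehat S,S)\le C\,d\,\frac pk\sqrt{\frac{\log p}n}.$$

*Proof.* See Appendix A.4.

The choice $k=\lfloor(p-q)/2\rfloor$ gives the rate stated in the introduction. For example, $q=0.99p$ confounders cost only a constant factor relative to none.

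Once confounding is removed, the usual identifiability results apply. If $\mathcal N(0,\Sigma_0)$ is faithful to the DAG, then $S$ determines its Markov equivalence class [25]. If the noise variances are equal, then $S$ determines $W$ [26].

In the second case we use the procedure of [27] on the covariance $\widehat S^{-1}$. Repeatedly select the variable with the smallest conditional variance given those already selected. Then regress each variable on its predecessors, and call the coefficient matrix $\widehat W$.

**Corollary 1.** (Recovery of the DAG.) *In the setting of Theorem 1, let $D$ be a multiple of the identity, and let all non-zero edge weights have magnitude at least $w_{\min}\in(0,1]$. Put $\varepsilon_n=C\,(p^2d/k)\sqrt{\log p/n}$ for a suitable $C$. If $\varepsilon_n\le w_{\min}^2/4$, then with probability at least $1-p^{-10}$ we have $\|\widehat W-W\|_{\max}\le\varepsilon_n$, and thresholding $\widehat W$ at $w_{\min}/2$ returns the true DAG. In particular, $\widehat W=W$ when $n=\infty$.*

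*Proof.* See Appendix A.5.

The corollary covers arbitrarily weak edges, with a sample size polynomial in $p$ and $1/w_{\min}$. We do not claim that this sample size is optimal.

### 3.5 Computation

One eigendecomposition gives the deficit and, by (6), a subgradient. Let $\varrho=\|\widehat\Sigma^{-1}\|$. The search can be restricted to $\|\Theta\|\le3M^2\varrho$. This region contains the feasible multiple of $S$ used in the proof of Theorem 1. It also contains the ball of radius $\varrho$ around $2\varrho I$, all of whose points are feasible.

The ellipsoid method [28] therefore solves the restricted program to accuracy $\xi\varrho$ in time polynomial in $p$ and $\log(M/\xi)$. Inequality (11) in the Appendix shows that this adds at most $C\xi/\lambda$ to the total $\ell_1$ error. We have not optimized the constants, and we report no experiments.

## 4 Limits of any method

The lower bounds hold already when $Z$ is standard Gaussian, the rows of $\mathbf H$ are independent $\mathcal N(0,\kappa I_q)$ vectors, and $q$ and $\kappa$ are known. The law of the data then depends on $(W,D)$ only through $S$. Let $\mathcal C_d$ be the class of positive definite matrices satisfying Assumption 2 with $M=3$. By Cholesky factorization, each of them arises from some DAG.

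**Theorem 2.** (Lower bounds.) *Consider this Gaussian model with $q<p$ and $d\le p$.*

*(a) Suppose that $p-q+1\le\sqrt{pd/2}$. For every $\kappa>0$ and every measurable function of the population covariance, there is an $S\in\mathcal C_d$ for which the function returns $S$ with probability zero.*

*(b) There are absolute constants $c>0$ and $p_0$ such that the following holds whenever $n\ge p\ge p_0$ and $2\le d\le\sqrt{p/\log p}$. For all sufficiently large $\kappa$ and every estimator $\widehat S$, there is an $S\in\mathcal C_d$ for which, with probability at least $1/2$,*

$$\mathrm{err}(\widehat S,S)\ge c\,d\,\sqrt{\frac{\log p}{q+n(1-q/p)^2}}.$$

*Proof.* See Appendix A.6.

Part (a) is Ledermann's parameter count [18] adapted to our model. In part (b), the term $q$ accounts for the information in the random loadings themselves. It is dominated by the other term once $n\ge qp^2/(p-q)^2$.

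In that range, for $d\ge2$ and under (3) with $k=\lfloor(p-q)/2\rfloor$, the two theorems show that the minimax error over $\mathcal C_d$ is of order

$$\frac{dp}{p-q}\sqrt{\frac{\log p}n},$$

and that it is attained in polynomial time. For $d=2$ the hard instances are DAGs made of disjoint edges. So for bounded $d$ the rate is unchanged if the class is restricted to DAGs whose moral graph has degree below $d$.

## 5 Conclusions

With isotropic loadings and a sparse, well-conditioned precision matrix, dense confounders need to be neither few nor strong. For bounded degree, one convex program removes up to $p-O(\sqrt{p\log p})$ of them exactly. In large samples their worst-case cost is a reduction of the effective sample size by a factor of order $(1-q/p)^2$.

Three questions remain open. Our preliminary adjustment uses the fact that the loadings scale with the noise, and we do not know whether the same threshold can be reached efficiently without it. A factor $\sqrt{\log p}$ separates our threshold from the counting bound. Finally, our optimality result concerns the $\ell_1$ error of $S$. An entrywise version would reduce the sample size in Corollary 1.

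## References

[1] A. Bellot, M. van der Schaar. Deconfounded Score Method: Scoring DAGs with dense unobserved confounding. arXiv:2103.15106, 2021.

[2] J. Fan, Y. Liao, M. Mincheva. Large covariance estimation by thresholding principal orthogonal complements. *JRSS B*, 2013.

[3] R. Agrawal, C. Squires, N. Prasad, C. Uhler. The DeCAMFounder: Non-linear causal discovery in the presence of hidden variables. arXiv:2102.07921.

[4] D. Ćevid, P. Bühlmann, N. Meinshausen. Spectral deconfounding via perturbed sparse linear models. *JMLR*, 2020.

[5] R. Shah, B. Frot, G.-A. Thanei, N. Meinshausen. RSVP-graphs: Fast high-dimensional covariance matrix estimation under latent confounding. arXiv:1811.01076.

[6] V. Chandrasekaran, P. Parrilo, A. Willsky. Latent variable graphical model selection via convex optimization. *Ann. Statist.*, 2012.

[7] E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM*, 2011.

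[8] D. Hsu, S. Kakade, T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inf. Theory*, 2011.

[9] B. Frot, P. Nandy, M. Maathuis. Robust causal structure learning with some hidden variables. *JRSS B*, 2019.

[10] A. Asiaee, S. Pal, J. O'Quinn, J. Long. Causal discovery with mixed latent confounding via precision decomposition. arXiv:2512.24696.

[11] W. Yu, J. Honorio. Provable guarantees and efficient learning of structural equation models with latent confounders. arXiv:2609.18535.

[12] Z. Ren, H. Zhou. Discussion of [6]. *Ann. Statist.*, 2012.

[13] R. F. Barber, M. Drton, N. Sturma, L. Weihs. Half-trek criterion for identifiability of latent variable models. *Ann. Statist.*, 2022.

[14] J. Saunderson, V. Chandrasekaran, P. Parrilo, A. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, 2012.

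[15] J.-T. Hsieh, P. Kothari, A. Potechin, J. Xu. Ellipsoid fitting up to a constant. *ICALP*, 2023.

[16] M. Tulsiani, J. Wu. Ellipsoid fitting up to constant via empirical covariance estimation. Preprint, 2023.

[17] A. Bandeira, A. Maillard, S. Mendelson, E. Paquette. Fitting an ellipsoid to a quadratic number of random points. Preprint, 2023.

[18] W. Ledermann. On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika*, 1937.

[19] G. Dasarathy, P. Shah, B. Bhaskar, R. Nowak. Sketching sparse matrices, covariances, and graphs via tensor products. *IEEE Trans. Inf. Theory*, 2015.

[20] D. Janzing, B. Schölkopf. Detecting confounding in multivariate linear models via spectral analysis. *J. Causal Inference*, 2018.

[21] M.-F. Bru. Diffusions of perturbed principal component analysis, *J. Multivariate Anal.*, 1989; and Wishart processes, *J. Theoret. Probab.*, 1991.

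[22] P. Bickel, Y. Ritov, A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.

[23] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[24] R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Relat. Fields*, 2016.

[25] P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

[26] J. Peters, P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 2014.

[27] W. Chen, M. Drton, Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 2019.

[28] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[29] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

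[30] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[31] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

# Appendix

The Appendix is organized as follows.

- Sections A.1 to A.3 prove Lemmas 2 to 4.
- Sections A.4 and A.5 prove Theorem 1 and Corollary 1.
- Section A.6 proves Theorem 2.

## A Proofs

We use the following standard facts, in which $G$ is a standard Gaussian matrix and $g$ a standard Gaussian vector.

- **(F1)** An $L$-Lipschitz function of $g$ has variance at most $L^2$. It exceeds its mean by $u$, or falls below it by $u$, with probability at most $e^{-u^2/(2L^2)}$ each.
- **(F2)** If $G$ is $a\times b$ with $a\ge b$, each of the bounds $\|G\|\le\sqrt a+\sqrt b+u$ and $s_{\min}(G)\ge\sqrt a-\sqrt b-u$ fails with probability at most $e^{-u^2/2}$ [29].
- **(F3)** If $G$ has $l$ columns, then $\mathbb E\|AG\|\le\|A\|_F+\sqrt l\,\|A\|$ [30, Proposition 10.1].
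- **(F4)** For $w\in[0,1]^p$, we have $|\sum_iw_i(g_i^2-1)|\le2(u\sum_iw_i)^{1/2}+2u$ with probability at least $1-2e^{-u}$ [31, Lemma 1].

Let $\sigma_1(A)\ge\sigma_2(A)\ge\dots$ be the singular values of $A$, and put $\tau_r(A)=(\sum_{i>r}\sigma_i(A)^2)^{1/2}$. This is the Frobenius distance from $A$ to the matrices of rank at most $r$, so $\tau_r$ is 1-Lipschitz. It also satisfies

$$\tau_r(PAQ)\le\|P\|\,\|Q\|\,\tau_r(A),\qquad\tau_r(A)\le\|A\|_*/\sqrt{r+1}.$$

### A.1 Proof of Lemma 2

Project $Y_0+\mathbf G$ onto an $(n-p)$-dimensional subspace orthogonal to the columns of $Y_0$. By (F2), $s_1\ge\sqrt{n-p}-\frac32\sqrt p\ge0.47\sqrt n$ with probability at least $1-e^{-p/8}$. The bound on $s_k-s_1$ takes two steps.

**First step: the spread of the smallest $r$ singular values.** For $r\le2k$, let $\bar s$ be the mean of $s_1,\dots,s_r$ and put $V_r=\sum_{i\le r}(s_i-\bar s)^2$. We show that

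$$\mathbb EV_r\le r^2. \tag{7}$$

Let $Y_t$ be a matrix Brownian motion started at $Y_0$, so that $Y_1$ has the law of $Y_0+\mathbf G$. At any time $t_0>0$ its singular values are almost surely distinct and positive. By [21] they remain so, and their squares $\ell_i$ satisfy

$$\mathrm d\ell_i=2\sqrt{\ell_i}\,\mathrm d\beta_i+\Big(n+\sum_{j\ne i}\frac{\ell_i+\ell_j}{\ell_i-\ell_j}\Big)\mathrm dt$$

for independent Brownian motions $\beta_i$. For $i\le r$, Itô's formula gives

$$\mathrm ds_i=\mathrm d\beta_i+\Big(\psi(s_i)+\sum_{j\le r,\,j\ne i}\frac{s_i}{s_i^2-s_j^2}\Big)\mathrm dt,\qquad\psi(x)=\frac{n-p}{2x}+\sum_{j>r}\frac x{x^2-s_j^2}.$$

The drift of $V_r$ is therefore

$$(r-1)+2\sum_{i\le r}(s_i-\bar s)\big(\psi(s_i)-\psi(\bar s)\big)+2\sum_{i<j\le r}\Big(1-\frac{\bar s}{s_i+s_j}\Big).$$

The function $\psi$ is decreasing on $(0,s_{r+1})$, so the middle term is not positive. The drift is thus at most $(r-1)+r(r-1)<r^2$.

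Since $V_r\ge0$, localization and Fatou's lemma give $\mathbb EV_r(1)\le\mathbb EV_r(t_0)+r^2$. The smallest $r$ singular values of $Y_0$ vanish, so $V_r(t_0)\le\|Y_{t_0}-Y_0\|_F^2$. Letting $t_0\to0$ proves (7).

**Second step: summing over scales.** Let $2\le j\le k$. Pair each of the smallest $\lceil j/2\rceil$ singular values with a different one among $s_{j+1},\dots,s_{2j}$. Each pair contributes at least $\frac12(s_j-s_{\lceil j/2\rceil})^2$ to $V_{2j}$. By (7), $\mathbb E(s_j-s_{\lceil j/2\rceil})\le4\sqrt j$.

Sum this over the values $j=\lceil k/2^i\rceil$ that are at least 2. Each is at most $2k/2^i$, so

$$\mathbb E(s_k-s_1)\le\frac{4\sqrt{2k}}{1-2^{-1/2}}\le20\sqrt k.$$

By Mirsky's inequality, $s_k-s_1$ is a $\sqrt2$-Lipschitz function of $\mathbf G$. Fact (F1) with $u=\sqrt k$ completes the proof. ∎

### A.2 Proof of Lemma 3

We first record a concentration bound that is used twice. Fix $\Phi\in\mathbb R^{p\times p}$ with $\|\Phi\|^2\le M$, and $w\in[0,1]^p$ with $\sum_iw_i\ge k/6$. With probability at least $1-p^{-12}$,

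$$\Big\|\frac p{\sum_iw_i}\,\Phi O\operatorname{diag}(w)O^T\Phi^T-\Phi\Phi^T\Big\|_{\max}\le C\mu. \tag{8}$$

Indeed, for fixed $x$, the form $x^TO\operatorname{diag}(w)O^Tx$ has the law of $\|x\|^2\sum_iw_ig_i^2/\|g\|^2$. By (F4) with $u=15\log p$, both $\sum_iw_ig_i^2$ and $\|g\|^2$ are within a factor $1\pm C\mu$ of their means. A union bound over the vectors $x=\Phi^T(e_i\pm e_j)$, followed by polarization, gives (8).

Apply (8) with $\Phi=F^{-T}$ and $w_i=\nu_1/\nu_i$. It shows that a positive multiple of $\widehat\Sigma^{-1}$ is entrywise within $C\mu$ of $S$. The trace of this multiple is $p(1\pm C\mu)$. For a suitable $K_1$, the trace-normalized matrix is therefore entrywise within $K_1\mu$ of $S$.

Let $S_0$ be its thresholded version. It is supported in $T$ and satisfies $\|S_0-S\|_{\max}\le2K_1\mu$. Hence $\|S_0-S\|_\infty\le2K_1d\mu\le1/(2M)$ for large $K$. By (2) and a Neumann series, $S_0$ is invertible with $\|S_0^{-1}\|_\infty\le2M$. Finally,

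$$\|\widetilde\Sigma-\Sigma_0\|_{\max}=\|S_0^{-1}(S-S_0)\Sigma_0\|_{\max}\le4M^2K_1\mu.\qquad∎$$

### A.3 Proof of Lemma 4

Put $l=\lfloor k/2\rfloor$. We show that a Gaussian sketch preserves the tail of the spectrum at every rank, first for one matrix and then for all matrices. We then convert this into a bound on $\|\Delta_T\|_1$.

**First step: a fixed matrix.** Let $A$ have $p$ columns, let $G\in\mathbb R^{p\times l}$ be standard Gaussian, and let $0\le r\le l/16$ be an integer. We claim that

$$\mathbb P\big(\tau_r(AG)<\tfrac14\sqrt l\,\tau_{16r}(A)\big)\le e^{-l(r+1)/50}. \tag{9}$$

We may assume that $\theta=\sigma_{16r+1}(A)$ is positive. Let $A'$ be $A$ with its singular values capped at $\theta$, and put $\phi=\|A'\|_F$. Then $\phi\ge\tau_{16r}(A)$ and $\phi^2\ge(16r+1)\theta^2$. Since $A'$ is a contraction times $A$,

$$\tau_r(AG)\ge\tau_r(A'G)\ge\|A'G\|_F-\sqrt r\,\|A'G\|.$$

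The variance bound in (F1) gives $\mathbb E\|A'G\|_F\ge(l\phi^2-\theta^2)^{1/2}\ge0.96\sqrt l\,\phi$. By (F3), $\sqrt r\,\mathbb E\|A'G\|\le\sqrt r\,\phi+\sqrt{rl}\,\theta\le\frac12\sqrt l\,\phi$. Thus $\mathbb E\tau_r(A'G)\ge0.46\sqrt l\,\phi$. The map $G\mapsto\tau_r(A'G)$ is $\theta$-Lipschitz, so (F1) with $u=0.21\sqrt l\,\phi$ gives (9).

Now let $G_1,G_2$ be independent copies of $G$, and define $\mathcal A(\Delta)=G_1^TF^T\Delta FG_2$. Fix $\Delta$ and an integer $0\le r\le l/256$. Apply (9) to $G_2$ at rank $16r$, and then, conditionally on $G_2$, to $G_1$ at rank $r$. Since $\|F^{-1}\|^2\le M$, with probability at least $1-2e^{-l(r+1)/50}$,

$$\tau_{256r}(\Delta)\le\frac{16M}l\,\tau_r(\mathcal A(\Delta)). \tag{10}$$

**Second step: all matrices.** Let $L_r=\lfloor l(r+1)/(100\log(2p^2))\rfloor$, which is at least 1 by (3). Let $\mathcal N_r$ be the set of averages of $L_r$ matrices of the form $\pm e_ie_j^T$. Then $|\mathcal N_r|\le e^{l(r+1)/100}$. Outside an event of probability $4e^{-l/100}$, inequality (10) holds on all of $\mathcal N_r$ for every $r\le l/256$. Outside a further event of probability $2pe^{-l/8}$, every row of $FG_1$ and $FG_2$ has squared norm at most $2Ml$. Fix $G_1,G_2$ with these properties.

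Let $\|\Delta\|_1=1$. Draw $L_r$ independent matrices, each equal to $\operatorname{sgn}(\Delta_{ij})e_ie_j^T$ with probability $|\Delta_{ij}|$, and let $\Delta'$ be their average. It has mean $\Delta$, and

$$\mathbb E\|\Delta'-\Delta\|_F^2\le1/L_r,\qquad\mathbb E\|\mathcal A(\Delta'-\Delta)\|_F^2\le(2Ml)^2/L_r.$$

Some $\Delta'\in\mathcal N_r$ therefore satisfies both bounds with the right-hand sides doubled. Apply (10) to this $\Delta'$, and use the Lipschitz property of $\tau$ on both sides. By homogeneity, for all $\Delta$ and all $r\le l/256$,

$$\tau_{256r}(\Delta)\le C\Big(\frac{\tau_r(\mathcal A(\Delta))}l+\frac{\mu\|\Delta\|_1}{\sqrt{r+1}}\Big).$$

**Third step: from singular values to entries.** Realize $O_k$ as $G_0(G_0^TG_0)^{-1/2}$ with $G_0\in\mathbb R^{p\times k}$ standard Gaussian. Take $G_1,G_2$ to be disjoint groups of columns of $G_0$. By (F2), $\|G_0\|^2\le9p$ outside an event of probability $e^{-p/2}$. By (3), the three failure probabilities sum to at most $p^{-12}$.

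The matrix $\mathcal A(\Delta)$ is a block of $\frac kp(G_0^TG_0)^{1/2}(J_1+J_2)(G_0^TG_0)^{1/2}$. Hence

$$\tau_r(\mathcal A(\Delta))\le9k\big(\|J_1\|_*/\sqrt{r+1}+\|J_2\|_F\big).$$

Write $\alpha=\|J_1\|_*+\mu\|\Delta\|_1$ and $\gamma=\|J_2\|_F$. Taking $r=\lfloor j/256\rfloor$ gives

$$\tau_j(\Delta)\le C\big(\alpha/\sqrt{j+1}+\gamma\big),\qquad0\le j\le l.$$

It follows that $\sigma_i(\Delta)\le\sqrt{2/i}\,\tau_{\lfloor i/2\rfloor}(\Delta)\le C(\alpha/i+\gamma/\sqrt i)$ for $1\le i\le l$.

Let $V$ be the sign matrix of $\Delta_T$. It has at most $d$ non-zero entries in each row and column, so $\|V\|\le d$ and $\|V\|_F\le\sqrt{pd}$. Split the singular value decomposition of $\Delta$ after $j=\min(l,\lceil p/d\rceil)$ terms. Then

$$\|\Delta_T\|_1=\langle V,\Delta\rangle\le d\sum_{i\le j}\sigma_i(\Delta)+\sqrt{pd}\,\tau_j(\Delta)\le C\alpha\big(d\log p+\sqrt{pd/j}\big)+C\gamma\big(d\sqrt j+\sqrt{pd}\big).$$

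Since $\sqrt{pd/j}\le\sqrt{pd/l}+d$ and $d\sqrt j\le\sqrt{2pd}$, the lemma follows. ∎

### A.4 Proof of Theorem 1

Let $h\in(0,1/3]$ be arbitrary for now, and condition on a spectrum $\nu$ satisfying (4). We will find $t>0$ such that $tS$ is feasible and, with probability at least $1-3p^{-12}$ over $O$, every feasible $\Theta$ satisfies

$$\|\Theta/t-S\|_1\le C\,\frac{p^2d}k\,h\mu+\frac4\lambda\big(f(\Theta/t)-f(S)\big). \tag{11}$$

**First step: a reference point.** By continuity, there is a $t>0$, depending only on $\nu$ and $h$, with $\sum_{i\le k}(1-t\nu_i)_+^2=kh^2$. Then $\mathrm{def}_k(tS)=h$, so $tS$ is feasible.

Put $y_i=1-t\nu_i$. We have $y_k\le h\le y_1$, and in particular $t\nu_1\le1$. By (4), $y_1-y_k\le h/2$. Therefore

$$y_i\in[h/2,\,3h/2],\qquad t\nu_i\in[1/2,\,1]\qquad(i\le k).$$

Since $\varrho=\|\widehat\Sigma^{-1}\|$ lies between $1/(M\nu_1)$ and $M/\nu_1$, we also have $\|tS\|\le M^2\varrho$ and $t\ge\varrho/(2M)$, as used in Section 3.5.

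Replacing $(\widehat\Sigma,\Theta)$ by $(t\widehat\Sigma,\Theta/t)$ changes neither $\widetilde\Sigma$ nor the deficit. We may thus assume that $t=1$.

**Second step: what feasibility implies.** Let $\Theta$ be feasible and $\Delta=\Theta-S$. Put

$$\Lambda=\operatorname{diag}(\nu_1,\dots,\nu_k),\qquad Y=I_k-\Lambda,\qquad J=\Lambda^{1/2}O_k^TF^T\Delta FO_k\Lambda^{1/2}.$$

In (6), take $R=FO\operatorname{diag}(\nu)^{1/2}$ and let $V$ select the first $k$ coordinates. Since $F^TSF=I$, we obtain

$$\|(Y-J)_+\|_F^2\le kh^2=\|Y\|_F^2.$$

Let $Q$ be $J$ with its eigenvalues clipped to $[-h/2,h/2]$. Then $Y-Q\succeq0$. Every symmetric $A$ and every $P\succeq0$ satisfy $\|A_+\|_F^2\ge2\langle P,A\rangle-\|P\|_F^2$. Using this with $A=Y-J$ and $P=Y-Q$, and expanding, gives

$$2\langle Y,J\rangle\ge2\langle Q,J\rangle-\|Q\|_F^2=\|Q\|_F^2+h\|J-Q\|_*.$$

We can write $\langle Y,J\rangle=\eta\langle\Sigma^\circ,\Delta\rangle$, where

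$$\eta=\frac1p\sum_{i\le k}\nu_iy_i\le\frac{3hk}{2p},\qquad\Sigma^\circ=\eta^{-1}FO_k\Lambda YO_k^TF^T.$$

With $a=\frac pk\|J-Q\|_*$ and $b=\frac pk\|Q\|_F$, it follows that

$$\langle\Sigma^\circ,\Delta\rangle\ge\frac a3+\frac{kb^2}{3hp}. \tag{12}$$

**Third step: comparing scores.** Apply (8) with $\Phi=F$. Use the weights $w_i=2\nu_iy_i/(3h)\in[1/6,1]$ for $i\le k$, and zero otherwise. This gives $\|\Sigma^\circ-\Sigma_0\|_{\max}\le C\mu$. Together with Lemma 3, it shows that $\|\widetilde\Sigma-\Sigma^\circ\|_{\max}\le\lambda/2$ for a suitable $K_2$.

We also have $\|\Theta\|_1-\|S\|_1\ge\|\Delta\|_1-2\|\Delta_T\|_1$. By (12),

$$f(\Theta)-f(S)\ge\frac a3+\frac{kb^2}{3hp}+\frac\lambda2\|\Delta\|_1-2\lambda\|\Delta_T\|_1.$$

Apply Lemma 4 with $J_1=\frac pk\Lambda^{-1/2}(J-Q)\Lambda^{-1/2}$ and $J_2=\frac pk\Lambda^{-1/2}Q\Lambda^{-1/2}$. These satisfy $\|J_1\|_*\le2a$ and $\|J_2\|_F\le2b$. For a constant $C_0$ depending only on $M$,

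$$\|\Delta_T\|_1\le C_0\omega\big(a+\mu\|\Delta\|_1\big)+C_0\sqrt{pd}\,b.$$

By (3), $\omega\mu\le2K^{-1/2}$. Choose $K$ so large that $2C_0\lambda\omega\le1/3$ and $2C_0\omega\mu\le1/4$. Minimizing over $b$ then gives

$$f(\Theta)-f(S)\ge\frac\lambda4\|\Delta\|_1+\frac{kb^2}{3hp}-2C_0\lambda\sqrt{pd}\,b\ge\frac\lambda4\|\Delta\|_1-3C_0^2\lambda^2\,\frac{p^2d}k\,h.$$

This is (11). We used three events, each of probability at least $1-p^{-12}$, and none of them depends on $\Theta$.

**Proof of (b).** Take $h=200\sqrt{k/n}$. By Lemma 2, both (4) and (11) hold outside an event of probability at most $e^{-k/4}+e^{-p/8}+3p^{-12}\le p^{-10}$. By (11), $f$ has bounded sublevel sets on the closed feasible set, so a solution exists. Since $tS$ is feasible and $f$ is positively homogeneous, every solution has $f(\widehat S/t)\le f(S)$. As $h\mu=200\sqrt{\log p/n}$,

$$\|\widehat S/t-S\|_1\le C\,\frac{p^2d}k\sqrt{\frac{\log p}n}. \tag{13}$$

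Dividing by $\operatorname{tr}S=p$ proves (b).

**Proof of (a).** Here $\nu_1=\dots=\nu_k=1$, so (4) holds for every $h\in(0,1/3]$, with $t=1-h$. The matrix $\Sigma^\circ=\frac pkFO_kO_k^TF^T$ does not depend on $h$, and neither do the three events. A matrix with zero deficit is feasible for every $h$. Letting $h\to0$ in (11) shows that every such matrix satisfies

$$\|\Theta-S\|_1\le\frac4\lambda\big(f(\Theta)-f(S)\big).$$

Since $S$ has zero deficit, it is the unique solution. ∎

### A.5 Proof of Corollary 1

Let $\delta=M\|\widehat S/t-S\|_1$, with $t=1$ if $n=\infty$. By (13), we can choose the constant in $\varepsilon_n$ so that $4M^3\delta\le\varepsilon_n$. In particular $\delta\le w_{\min}^2/4$. By (2), the matrix $\Sigma_1=t\widehat S^{-1}$ exists and satisfies

$$\Sigma_0/(1+\delta)\preceq\Sigma_1\preceq\Sigma_0/(1-\delta).$$

The procedure is unaffected by the factor $t$. Conditional variances are minima of quadratic forms, so they obey the same two-sided bound.

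Write $D=\sigma^2I$, suppose that the selected set $P$ contains all ancestors of its members, and let $j\notin P$. Following [27], consider the conditional variance of variable $j$ given $P$ under $\Sigma_0$. It equals $\sigma^2$ if all parents of $j$ lie in $P$. Otherwise, let $i$ be the last parent of $j$ outside $P$ in a causal order. The total effect of $i$ on $j$ is $W_{ji}$, so the conditional variance is at least $\sigma^2(1+w_{\min}^2)$. Because $(1+\delta)/(1-\delta)<1+w_{\min}^2$, the procedure selects a variable of the first kind. By induction, it produces a causal order.

Now let $P$ be the set of predecessors of $j$, and let $v$ be row $j$ of $I-W$. Then $(\Sigma_0v)_P=0$ and $\|v\|^2\le Mv^T\Sigma_0v\le M^2$. The error in the regression coefficients is

$$[(\Sigma_1)_{PP}]^{-1}\big((\Sigma_1-\Sigma_0)v\big)_P.$$

Its Euclidean norm is at most $2M\cdot2M\delta\cdot M\le\varepsilon_n$, and $\varepsilon_n<w_{\min}/2$. ∎

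### A.6 Proof of Theorem 2

Write $m=p-q$ and $\Gamma=FZ$. The columns of $\Gamma$ are independent $\mathcal N(0,S^{-1})$ vectors. Given $\Gamma$, the rows of $\mathbf X$ are independent $\mathcal N(0,S^{-1}+\kappa\Gamma\Gamma^T)$ vectors.

**Proof of (a).** Let $\mathcal U\subset\mathcal C_d$ be a small open ball around $I$ among the block-diagonal matrices with $\lfloor p/d\rfloor$ blocks of size $d$ and all remaining blocks of size one. Its dimension exceeds $pd/4$, which exceeds $\binom{m+1}2$ by hypothesis.

The matrix $R=\kappa\Gamma\Gamma^T$ has a density on the manifold $\mathcal R$ of positive semidefinite matrices of rank $q$. This manifold has codimension $\binom{m+1}2$ among symmetric matrices. The analytic map $(S,R)\mapsto S^{-1}+R$ on $\mathcal U\times\mathcal R$ thus has a domain of larger dimension than its target. Outside a closed null set it has locally constant rank, and its fibres there have positive dimension.

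The set of pairs $(S,R)$ on which a given function returns $S$ meets each fibre in at most one point. By the constant rank theorem and Fubini's theorem, this set is null. The success probability is therefore zero for almost every $S\in\mathcal U$.

**Proof of (b), first step: a packing.** Let $r=d-1$ and $b=\lfloor p/(2r)\rfloor$. Take $r$ left groups and $r$ right groups of $b$ vertices each, all disjoint. Consider the graphs that join every left group to every right group by a perfect matching. Each has maximum degree $r$ and $L=r^2b\ge pd/8$ edges.

There are $(b!)^{r^2}\ge(b/e)^L$ such graphs. At most $2^Lb^{L/2}$ of them share more than $L/2$ edges with a given one. Since $b\ge\sqrt p/4$, for large $p$ a greedy choice gives a family $\mathcal F$ of adjacency matrices with

$$\log|\mathcal F|\ge\tfrac18L\log p,\qquad\|A-A'\|_1\ge2L\quad\text{for distinct }A,A'\in\mathcal F.$$

Put $n_{\rm eff}=q+nm^2/p^2$, $\epsilon^2=\log p/(200\,n_{\rm eff})$ and $S_A=I+\epsilon A$. Since $n\ge p$, we have $n_{\rm eff}\ge3p/4$, and so $\epsilon d\le1/2$. Hence $S_A\in\mathcal C_d$, $\operatorname{tr}S_A=p$ and $\|S_A\|_1\le3p/2$.

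Suppose that a matrix $\widehat S$ has error at most $u\le1/2$ for both $S_A$ and $S_{A'}$, with scale factors $t$ and $t'$. Comparing traces gives $|t'/t-1|\le4u$. Also $\|t\widehat S\|_1\le2p$, so $\|S_A-S_{A'}\|_1\le10up$. If $A\ne A'$, this forces $u\ge\epsilon d/40$. An estimate with error below $\epsilon d/50$ therefore identifies $A$.

**Second step: information.** Let $\mathbb P_A$ be the joint law of $(\Gamma,\mathbf X)$ under $S_A$, and let $\mathbb P_0$ be the law under $S=I$. For $N\succeq I$ and $\|\epsilon A\|\le1/2$, the formula for Gaussian divergences gives

$$\mathrm{KL}\big(\mathcal N(0,N)\,\|\,\mathcal N(0,N+\epsilon A)\big)\le\epsilon^2\|N^{-1/2}AN^{-1/2}\|_F^2.$$

Multiply all vectors by $S_A^{1/2}$ and use the chain rule. This yields

$$\mathrm{KL}(\mathbb P_A\|\mathbb P_0)\le q\epsilon^2\|A\|_F^2+n\epsilon^2\,\mathbb E\|N^{-1/2}AN^{-1/2}\|_F^2,\qquad N=I+\kappa GG^T,$$

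where $G\in\mathbb R^{p\times q}$ is standard Gaussian.

As $\kappa\to\infty$, the matrix $N^{-1/2}$ converges boundedly to the projection $\Pi$ onto a uniformly random subspace of dimension $m$. Let $o_1,o_2$ be two columns of a Haar matrix. Since $\operatorname{tr}A=0$,

$$\mathbb E(o_1^TAo_1)^2=\frac{2\|A\|_F^2}{p(p+2)},\qquad\mathbb E(o_1^TAo_2)^2\le\frac{\|A\|_F^2}{p(p-1)}.$$

Thus $\mathbb E\|\Pi A\Pi\|_F^2\le2(m/p)^2\|A\|_F^2$. As $\|A\|_F^2=2L$, for all sufficiently large $\kappa$ and every $A\in\mathcal F$,

$$\mathrm{KL}(\mathbb P_A\|\mathbb P_0)\le6L\epsilon^2n_{\rm eff}\le\tfrac14\log|\mathcal F|.$$

By Fano's inequality, every rule for identifying $A$ errs with probability at least $\frac34-\log2/\log|\mathcal F|\ge\frac12$ for some $A\in\mathcal F$. For that $A$, the error is at least $\epsilon d/50$ with probability at least $1/2$. ∎
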